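# Short Windows Suffice: Learning Smoothed Hidden Markov Models with Arbitrary Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) with more hidden states than output symbols are hard to learn in the worst case. Known efficient algorithms for random or randomly perturbed emissions require sparse, well-conditioned transitions. We show that learning the output distribution requires no condition on the transitions. Consider a stationary HMM with $n$ states and $q\ge 3\log_2 n+4$ symbols, whose emission matrix is perturbed once and then reused at every step. We prove that: (i) its law over any horizon can be learned in total variation from snippets of length $O(1+\log n/\log(q/\log_2 n))$; (ii) the running time is quasi-polynomial, and it is polynomial, with snippets of constant length, when $q=n^{\Omega(1)}$. The snippet length is optimal up to a constant factor. The proof rests on a new inequality for smoothed models: any difference between state distributions that survives a short window is visible inside that window.

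## 1 Introduction

HMMs are among the basic models of sequential data. Spectral methods learn them efficiently when the transition and emission matrices have full column rank (Mossel and Roch, 2005; Hsu et al., 2012). This requires at least as many symbols as states. Models of text and speech are typically *overcomplete*, with far more states than symbols.

General HMMs can encode noisy parities (Mossel and Roch, 2005), so some assumption is needed. Sharan et al. (2017) drew the emissions at random and asked *which transition matrices make an overcomplete HMM learnable*. They handled sparse, well-conditioned matrices with little mass on short cycles. Bhaskara et al. (2019) allowed randomly perturbed continuous emissions of dimension $n^{\Omega(1)}$, but still needed sparsity and conditioning. These conditions exclude dense chains and all singular chains, including the parity construction. It has remained unclear whether bad transitions can cause hardness once the emissions are perturbed.

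In this work, we show that they cannot when the alphabet has size $n^{\Omega(1)}$, and that they cost at most quasi-polynomial time down to logarithmic alphabets. With arbitrary transitions the parameters are not identifiable, so our goal is to learn the law of the output. The contributions are as follows.

**Upper bounds.**

1. **Window completeness.** After one perturbation of the emissions, short windows on the two sides of a position control the entire past and future (Lemma 1).
2. **Efficient learning.** The law of arbitrarily long sequences is learnable from short snippets (Theorem 1). The guarantee involves no singular value, mixing time, sparsity or smallest stationary probability. For transitions of rank $d$, the snippet length and the required alphabet size depend on $d$ instead of $n$.

**Lower bounds.**

1. **Snippet length.** Our length is optimal up to a constant factor. With $o(\log d)$ symbols, snippets of length $O(\log d)$ do not suffice (Theorem 2).
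2. **Sample size.** For $(\log_2 d)^2\le q\le d$, the exponent of our sample bound is optimal up to a constant factor among learners that use short snippets.

### 1.1 Related works

Allman et al. (2009) and Huang et al. (2016) prove identifiability from exact window probabilities when both matrices are generic. The closest quantitative results are those of Sharan et al. (2017) and Bhaskara et al. (2019). They bound the least singular value of a likelihood matrix, and they also assume a lower bound on the stationary probabilities. Under their assumptions they recover the parameters, and the latter work obtains an exponentially small failure probability. We obtain neither, but we remove every assumption on the hidden chain. This covers the dense random walks for which Sharan et al. (2017) rule out parameter recovery from polynomially many samples. Appendix A discusses further work and the origin of our tools.

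## 2 Starting from two examples

Let $A$ be the matrix that maps a state distribution to the law of the next $m$ symbols. Two examples show what can be expected of $A$.

**The perturbation is not renewed.** If the hidden state never changes, the probability of a word depends only on its letter counts. Then $A$ has rank at most $\binom{m+q-1}{m}$, however random the emissions are. Arguments that use fresh randomness at each step therefore do not apply. Sharan et al. (2017) single out this dependence as the main technical obstacle.

**No singular value bound holds.** Let a hub state move to a uniformly random state $a_i$, let $a_i$ move to $a_i'$, and let $a_i'$ return to the hub. With more than $q$ branches, some nonzero signed measure on the states $a_i'$ has zero output law. It lies in the kernel of $A$ for every $m$.

This kernel vector is harmless, because the next transition destroys it. We will show that, after smoothing, every nearly invisible direction is nearly destroyed in the same way.

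## 3 Problem setup

### 3.1 Hidden Markov model

The states are $[n]$ and the alphabet is $[q]$. The transition matrix $T$ is column-stochastic and has rank at most $d$, where $2\le d\le n$. Taking $d=n$ imposes no restriction. The initial distribution $\mu$ satisfies $T\mu=\mu$, except in Section 4.3. State $s$ emits letter $a$ with probability $O(a|s)$. Define

$$D_a=\operatorname{diag}(O(a|1),\dots,O(a|n)),\qquad M_a=TD_a,\qquad M_x=M_{x_t}\cdots M_{x_1}$$

for a word $x=x_1\cdots x_t$. Its probability is $P(x)=\mathbf 1^\top M_x\mu$. We often use

$$\sum_{|x|=t}M_x=T^t,\qquad \sum_{|x|=t}\|M_xv\|_1\le\|v\|_1. \tag{1}$$

### 3.2 Learning from snippets

A *snippet* of length $L$ is a draw of the first $L$ symbols. The learner receives $N$ independent snippets and a horizon $H$, which may be much larger than $L$. It outputs a procedure that computes next-symbol distributions $Q(\cdot|x)$ for $|x|<H$. These define a distribution $Q$ on $[q]^H$ that can be evaluated and sampled. The goal is to make $\mathrm{TV}(P,Q)$ small on $[q]^H$.

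## 4 Theoretical analysis

**Notation.** We write $x_{i:j}=x_i\cdots x_j$, which is empty if $i>j$. The $k$-th largest singular value of $B$ is $s_k(B)$, taken to be zero when $k$ exceeds the rank, and $\|B\|=s_1(B)$. For a window length $m$, the matrix $A\in\mathbb R^{q^m\times n}$ has rows $\mathbf 1^\top M_z$, and $C\in\mathbb R^{n\times q^m}$ has columns $M_z\mu$, for $z\in[q]^m$.

### 4.1 Smoothed HMM

**Assumption 1 (Smoothed emissions).** The chain $(T,\mu)$ and a base emission matrix $\bar O$ are arbitrary and fixed. For some $\sigma\in(0,1]$,

$$O(\cdot|s)=(1-\sigma)\bar O(\cdot|s)+\sigma\xi_s,$$

where $\xi_1,\dots,\xi_n$ are independent and uniform on the probability simplex.

This is smoothed analysis in the sense of Spielman and Teng (2004). The transitions are not perturbed, and $\sigma$ may be inverse polynomial.

**Assumption 2 (Alphabet size).** There are integers $m\ge1$ and $b\ge2$ with $b^m>d$ and $m(b+1)<q$.

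We take the smallest such $m$. By Lemma 6, the assumption holds whenever $q\ge3\log_2d+4$, and then

$$m=O(m_*),\qquad m_*:=1+\frac{\ln d}{\ln(q/\log_2 d)}.$$

**Lemma 1 (Window completeness).** Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. There is an explicit $K=(nq^m/(\sigma\delta))^{O(m)}$ such that, with probability at least $1-2\delta/3$, the following hold for all $t\ge0$:

$$\sum_{|z|=t}|\mathbf 1^\top M_zr|\le K\|Ar\|_1\qquad\text{for all }r\in\operatorname{range}(T), \tag{2}$$

$$\sum_{|x|=t}|f^\top M_x\mu|\le K\|C^\top f\|_1\qquad\text{for all }f\in\mathbb R^n. \tag{3}$$

Inequality (2) bounds the effect of a signed state distribution on the whole future by its effect on the next $m$ symbols. Inequality (3) is the analogous statement for the past. Neither requires $A$ or $C$ to have full rank. The proof is in Appendix D.

### 4.2 Main results

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $H\ge1$ and $\varepsilon,\delta\in(0,1)$. There is an algorithm that, given $n,d,q,\sigma,H,\varepsilon,\delta$ and

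$$N=\underbrace{\Big(\frac{nq^m}{\sigma\delta}\Big)^{O(m)}}_{\text{window completeness}}\cdot\underbrace{H^{12}\varepsilon^{-6}}_{\text{horizon and accuracy}}$$

snippets of length $2m+1$, outputs $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$ on $[q]^H$. It succeeds with probability at least $1-\delta$ over the perturbation and the data. Training, and computing any $Q(\cdot|x)$, take time polynomial in $N$.

The proof is in Appendix B.

**Running time.** If $q\ge d^c$ for a constant $c>0$, then $m=O(1)$. The algorithm then runs in polynomial time and uses snippets of constant length. For every $q\ge3\log_2d+4$ we have $m=O(\log d)$, and the time is quasi-polynomial.

**Prediction at any position.** For next-symbol prediction, the dependence on the horizon disappears.

**Corollary 1.** Under the same assumptions, $(nq^m/(\sigma\delta))^{O(m)}\varepsilon^{-O(1)}$ time and snippets of length $2m+1$ suffice to find a predictor $\hat P$ such that, with probability at least $1-\delta$,

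$$\sup_{t\ge0}\ \mathbb E\,\big\|P(\cdot|X_{1:t})-\hat P(\cdot|X_{1:t})\big\|_1\le\varepsilon .$$

**Optimality.** The first example of Section 2 gives matching lower bounds.

**Theorem 2.** Let $q\ge2$, $n=d$ and $T=I$, and let $\mu$ and every $\bar O(\cdot|s)$ be uniform. Let $k$ be the largest integer with $\binom{k+q-1}{k}\le\sqrt d$, and let $H\ge10^6(dq/\sigma)^2$. Suppose that, under Assumption 1, a learner using $N$ snippets of length $L$ achieves $\mathrm{TV}(P,Q)\le1/4$ with probability at least $3/4$. Then

$$N\ge2^{\sqrt d-1}-1,\qquad\text{or else}\qquad L>k\ \text{ and }\ N\ge\tfrac14(L\sigma)^{-(k+1)}.$$

The proof is in Appendix C. Together with Lemma 6, the theorem has three consequences.

- If $q\ge3\log_2d+4$, then $k+1=\Omega(m_*)$. Shortening our snippets by more than a constant factor therefore costs $2^{\Omega(\sqrt d)}$ samples.
- If $q=o(\log d)$, then $k=\omega(\log d)$. Logarithmic snippets therefore need a logarithmic alphabet.
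- Let $\sigma=1/d$, $(\log_2d)^2\le q\le d$ and $H=\lceil10^6(dq/\sigma)^2\rceil$. Theorem 1 uses $d^{O(m_*)}$ snippets, and every learner with $L\le\sqrt d$ needs $d^{\Omega(m_*)}$.

### 4.3 Extension to arbitrary initial distributions

Without stationarity, an initial snippet may miss states that are reached later. The algorithm then needs window frequencies at each position.

**Theorem 3.** Let Assumptions 1 and 2 hold, with an arbitrary initial distribution $\mu$. The conclusion of Theorem 1 holds given $N=(nq^mH/(\sigma\delta))^{O(m)}\varepsilon^{-6}$ independent sequences of length $H+m$.

The proof is in Appendix B.5.

## 5 Algorithm Construction and Proof Sketches

### 5.1 Construction for Theorem 1

Let $G=AC$ and $G_a=AM_aC$. Their entries are the window probabilities $G(z,y)=P(yz)$ and $G_a(z,y)=P(yaz)$. Training consists of computing the empirical frequencies $\hat G$ and $\hat G_a$. Set

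$$K_1=Kq^{2m},\qquad \Lambda=\Big\lceil\frac{6H^2q^2K_1}{\varepsilon}\Big\rceil,\qquad \eta=\Big\lceil\frac{288H^2q^{m+1}\Lambda^2}{\varepsilon}\Big\rceil^{-1}.$$

We define $Q(\cdot|x_{1:t})$ by induction on $t$, starting from $Q(\emptyset)=1$.

1. For $0\le j\le t$, let $\tau_j$ be the power of two with $2Q(x_{1:j})\le\tau_j<4Q(x_{1:j})$. These numbers are nonincreasing in $j$.
2. Let $\beta_0=\mathbf 1\in\mathbb R^{q^m}$. Use a fixed deterministic linear programming solver to find $\beta_1,\dots,\beta_t$ with
$$\|\beta_j\|_1\le\Lambda\tau_j,\qquad\|\hat G\beta_j-\hat G_{x_j}\beta_{j-1}\|_\infty\le2\eta\Lambda\tau_{j-1}\qquad(1\le j\le t). \tag{4}$$
3. Let $Q(a|x_{1:t})$ be proportional to $g(a)=\max\{\mathbf 1^\top\hat G_a\beta_t,\ \eta\tau_t\}$. If (4) is infeasible, use the uniform distribution.

The vector $C\beta_j$ stands for the unnormalized belief $M_{x_{1:j}}\mu$. By (3), the true beliefs give a solution of (4) on most sequences. By (2), every solution gives nearly the correct prediction. All positions are fitted together, so their errors add instead of compounding.

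### 5.2 Proof sketch for Lemma 1

Fix a word $w$ of length $m$. We want to show that a nearly invisible vector is nearly destroyed by $M_w$. We reserve for each position $b$ private letters that do not occur in $w$, and consider the words obtained by replacing letters of $w$ with private ones.

The invisible vector depends on the perturbation, so we cannot treat it as fixed. However, it can be chosen as a rational function of the perturbation, of polynomial degree. At a random point, a small rational function also has small derivatives. We may therefore differentiate the statement that the vector is invisible.

Differentiating with respect to the private letters shows that $k$ significant directions at position $j$ force $bk$ significant directions at position $j-1$. One surviving direction at the end would force $b^m>d$ directions at the start, which is impossible.

## 6 Conclusion

One small perturbation of the emissions makes every HMM with $n^{\Omega(1)}$ symbols learnable in polynomial time, at every horizon. With logarithmically many symbols, quasi-polynomial time suffices. In the stationary case the learner needs only snippets of optimal length. Our predictor is not itself an HMM, and we have not optimized the exponents of $H$ and $\varepsilon$. Theorem 2 concerns snippets only, and we do not determine whether long training sequences allow polynomial time for smaller alphabets.

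## A Related works

**Learning sequence models.** Siddiqi et al. (2010) extend spectral learning to low-rank transitions under a singular value condition. Mahajan et al. (2023) and Liu and Moitra (2025) use conditional queries, which our learner does not have. Cheng (2026) learns automata with random transitions. Sharan et al. (2018) predict any HMM to average $\ell_1$ error $\varepsilon$ in time $q^{O(\log n/\varepsilon^2)}$. Corollary 1 makes the dependence on $\varepsilon$ polynomial for smoothed models, and its proof uses their mutual information argument.

**Techniques.** Splitting coordinates into groups to gain independence is standard in smoothed tensor analysis (Bhaskara et al., 2014, 2019). Differentiating a generic linear dependence is the idea behind Terracini's lemma. We make it quantitative with a classical type of estimate for logarithmic derivatives (Loomis, 1946). Liu and Moitra (2025) control error growth by solving convex programs at prediction time, and Golowich et al. (2025) use a linear program across prefixes in a query model. The proof of Theorem 2 uses a counting argument of the kind in Sharan et al. (2017).

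## B Proofs for Theorem 1 and its extensions

With probability at least $1-\delta$, Lemma 1 holds and all entries of $\hat G$ and $\hat G_a$ have error at most $\eta$. Indeed, by Hoeffding's inequality, $N=\lceil\eta^{-2}\ln(12q^{2m+1}/\delta)\rceil$ snippets make the second event fail with probability at most $\delta/3$. This $N$ has the stated form. We work on these two events.

### B.1 Representation through windows

**Lemma 2.** There are weights $\omega(z)\ge0$ and vectors $\beta^*(x)\in\mathbb R^{q^m}$, indexed by words, with $\beta^*(\emptyset)=\mathbf 1$, such that

$$|\mathbf 1^\top M_zr|\le\omega(z)\|Ar\|_\infty\ \ \text{for }r\in\operatorname{range}(T),\qquad M_x\mu=C\beta^*(x).$$

For every $t$, they satisfy $\sum_{|z|=t}\omega(z)\le K_1$ and $\sum_{|x|=t}\|\beta^*(x)\|_1\le K_1$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $A\operatorname{range}(T)$. Choose $r_i\in\operatorname{range}(T)$ with $Ar_i=\Pi e_i$. For $r\in\operatorname{range}(T)$, the vector $r-\sum_i(Ar)_ir_i$ lies in $\ker A\cap\operatorname{range}(T)$. By (2), every $\mathbf 1^\top M_z$ annihilates it. Hence $\omega(z)=\sum_i|\mathbf 1^\top M_zr_i|$ satisfies the first inequality. By (2) again,

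$$\sum_{|z|=t}\omega(z)\le K\sum_i\|\Pi e_i\|_1\le K_1 .$$

Similarly, let $\Pi'$ be the orthogonal projection onto $\operatorname{range}(C^\top)$. Choose $f_i$ with $C^\top f_i=\Pi'e_i$, and put $\beta^*(x)_i=f_i^\top M_x\mu$. For any $f$, the vector $f-\sum_i(C^\top f)_if_i$ lies in $\ker C^\top$. By (3), it is orthogonal to $M_x\mu$, so $f^\top M_x\mu=f^\top C\beta^*(x)$. The bound on the sum follows from (3) as before. For the empty word we use $\mathbf 1$ instead, since $C\mathbf 1=\mu$ and $q^m\le K_1$. ∎

### B.2 Typical sequences

For $x\in[q]^H$ with $P(x)>0$, write $p_t=P(x_{1:t})$. Call $x$ *typical* if:

- (i) $\|\beta^*(x_{1:t})\|_1\le\Lambda p_t$ for $0\le t<H$;
- (ii) $p_t\le\Lambda p_{t+1}$ for $0\le t<H$;
- (iii) $p_{j-1}\sum_a\omega(x_{j+1:t}a)\le\Lambda p_{t+1}$ for $1\le j\le t<H$.

For any nonnegative $\phi$, we have $\mathbb E[\phi(X_{1:t})/P(X_{1:t})]\le\sum_{|x|=t}\phi(x)$. The three ratios that these conditions bound by $\Lambda$ therefore have expectations at most $K_1$, $q$ and $q^2K_1$. In the last case, the factor $q^2$ comes from summing over $x_j$ and $x_{t+1}$. There are at most $3H^2$ conditions, so Markov's inequality gives

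$$P(x\text{ is not typical})\le3H^2q^2K_1/\Lambda\le\varepsilon/2. \tag{5}$$

### B.3 Error on typical sequences

Fix a typical $x$ and put $\zeta=48Hq^{m+1}\eta\Lambda^2\le\varepsilon/(6H)$. We prove by induction that

$$e^{-3\zeta t}\le Q(x_{1:t})/p_t\le e^{3\zeta t}\qquad(0\le t\le H). \tag{6}$$

The case $t=0$ is immediate. Suppose (6) holds up to some $t<H$. Since $e^{3\zeta H}<2$, we have $p_j\le\tau_j\le8p_j$ for $j\le t$.

**Feasibility.** Take $\beta_j=\beta^*(x_{1:j})$. The norm constraints hold by (i). Also $G\beta_j=AM_{x_{1:j}}\mu=G_{x_j}\beta_{j-1}$. The empirical residual is thus at most $\eta\Lambda(\tau_j+\tau_{j-1})\le2\eta\Lambda\tau_{j-1}$, and (4) is feasible.

**Accuracy.** Now take any solution of (4), and define

$$r_j=C\beta_j-M_{x_j}C\beta_{j-1}\in\operatorname{range}(T).$$

Replacing the empirical matrices in (4) by the true ones gives

$$\|Ar_j\|_\infty\le4\eta\Lambda\tau_{j-1}\le32\eta\Lambda p_{j-1}.$$

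Since $C\beta_0=\mu$, telescoping gives

$$C\beta_t-M_{x_{1:t}}\mu=\sum_{j=1}^tM_{x_{j+1:t}}r_j .$$

The rows of $A$ sum to $\mathbf 1^\top$, so $\mathbf 1^\top G_a\beta_t=\mathbf 1^\top M_aC\beta_t$. By Lemma 2 and (iii),

$$\sum_a\big|\mathbf 1^\top G_a\beta_t-P(x_{1:t}a)\big|\le\sum_{j=1}^t32\eta\Lambda p_{j-1}\sum_a\omega(x_{j+1:t}a)\le32H\eta\Lambda^2p_{t+1}.$$

Using $\hat G_a$ in place of $G_a$ adds at most $q^{m+1}\eta\Lambda\tau_t$ to this sum. Taking the maximum with $\eta\tau_t$ adds at most $q\eta\tau_t$. By (ii), $\tau_t\le8\Lambda p_{t+1}$. Altogether,

$$\sum_a|g(a)-P(x_{1:t}a)|\le\zeta p_{t+1}.$$

Hence both $g(x_{t+1})/p_{t+1}$ and $\sum_ag(a)/p_t$ lie in $[1-\zeta,1+\zeta]$. Since $(1+\zeta)/(1-\zeta)\le e^{3\zeta}$, this proves (6) for $t+1$.

Combining (5) and (6),

$$\mathrm{TV}(P,Q)=\sum_x\big(P(x)-Q(x)\big)_+\le\varepsilon/2+(1-e^{-\varepsilon/2})\le\varepsilon .$$

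**Running time.** On every input, step 3 either returns the uniform distribution or has $\eta\tau_t\le g(a)\le q^m\Lambda\tau_t$. Every conditional probability is therefore at least $\eta/(q^{m+1}\Lambda)$. It follows that the powers of two $\tau_j$, and hence all the data of (4), have polynomial bit length. Computing one conditional distribution takes at most $H$ such programs, each with $O(Hq^m)$ variables and constraints. This proves Theorem 1. ∎

### B.4 Proof for Corollary 1

Let $\ell=\lceil8\ln n/\varepsilon^2\rceil$. Apply Theorem 1 with horizon $\ell+1$ and accuracy $\varepsilon/8$. The predictor applies $Q$ to the last $\min(t,\ell)$ symbols.

For $j\le\ell$, the quantity $\mathbb E\|P(\cdot|X_{1:j})-Q(\cdot|X_{1:j})\|_1$ is at most the sum of the $\ell_1$ distances between $P$ and $Q$ at lengths $j$ and $j+1$. It is therefore at most $\varepsilon/2$. By stationarity, it remains to bound the cost of discarding earlier symbols when $t>\ell$.

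The conditional entropies $\chi_j=\operatorname{Ent}(X_{j+1}|X_{1:j})$ are nonincreasing. The past and future are independent given one hidden state, so

$$\ell(\chi_\ell-\chi_t)\le\sum_{j=0}^{\ell-1}(\chi_j-\chi_{t+j})=I(X_{1:t};X_{t+1:t+\ell})\le\ln n .$$

The expected KL divergence between $P(\cdot|X_{1:t})$ and $P(\cdot|X_{t-\ell+1:t})$ equals $\chi_\ell-\chi_t$. By the inequalities of Pinsker and Jensen, their expected $\ell_1$ distance is at most $\sqrt{2\ln n/\ell}\le\varepsilon/2$. ∎

### B.5 Proof for Theorem 3

Let $C_t$ have columns $M_yT^{t-|y|}\mu$, where $y$ ranges over words of length $\min(t,m)$. For $t<H$, the entries of $AC_t$ and $AM_aC_t$ are probabilities of windows within the first $H+m$ symbols. We estimate them by their empirical frequencies.

The proof of (2) does not use stationarity. For each $m\le t<H$, apply (10) below with $h=T^{t-m}\mu$ and failure probability $\delta/(3H)$. Summing over the first $t-m$ letters with (1) gives

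$$\sum_{|x|=t}|f^\top M_x\mu|\le K\|C_t^\top f\|_1,$$

now with $K=(nq^mH/(\sigma\delta))^{O(m)}$. For $t<m$ this inequality is trivial. Lemma 2 then holds with $C_{|x|}$ in place of $C$ and with the scalar $\beta^*(\emptyset)=1$.

In the algorithm, set $\beta_0=1$. Use the estimates of $AC_j$ and $AM_{x_j}C_{j-1}$ in (4), and the estimate of $AM_aC_t$ in step 3. Sections B.2 and B.3 apply with $r_j=C_j\beta_j-M_{x_j}C_{j-1}\beta_{j-1}$, which again lies in $\operatorname{range}(T)$. ∎

## C Proof for Theorem 2

Write $P_\xi$ for the law on $[q]^H$ under the perturbation $\xi$.

**A fixed output rarely succeeds.** We claim that every fixed $Q$ satisfies

$$\Pr_\xi\big[\mathrm{TV}(P_\xi,Q)\le1/4\big]\le2^{-d}. \tag{7}$$

We may assume that some $\xi'$ has $\mathrm{TV}(P_{\xi'},Q)\le1/4$. Let $O'$ be its emission matrix, and put $r=\sigma/(512dq)$. Given the hidden state $s$, the empirical frequency of letter $1$ is within $r$ of $O(1|s)$, except with probability at most $1/(4Hr^2)\le0.1$.

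Let $\mathcal A$ be the event that this frequency is within $r$ of some $O'(1|s')$. Then $P_{\xi'}(\mathcal A)\ge0.9$. Any $\xi$ counted in (7) therefore has $P_\xi(\mathcal A)\ge0.4$. For such $\xi$, at least $0.3d$ states $s$ have $O(1|s)$ within $2r$ of some $O'(1|s')$.

The states have this property independently, each with probability at most $4rdq/\sigma=2^{-7}$ by Lemma 4. A union bound over sets of states gives probability at most $2^d2^{-2.1d}$, which proves (7).

**The learner has few possible outputs.** In a snippet with hidden state $s$, each symbol is drawn from $\xi_s$ with probability $\sigma$ and is uniform otherwise. The probability that some snippet has more than $k$ symbols of the first kind is at most $N\binom L{k+1}\sigma^{k+1}$. If this exceeds $1/4$, the second alternative of the theorem holds.

Otherwise, outside an event of probability $1/4$, the data can be simulated from $N$ independent words drawn from $d^{-1}\sum_s\xi_s^{\otimes k}$. Some learner thus succeeds from these words with probability at least $1/2$.

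The probability of such a word depends only on its letter counts, which take at most $\sqrt d$ values. The histogram of the count vectors is therefore a sufficient statistic, and it takes at most $(N+1)^{\sqrt d}$ values. We may assume that the learner sees only this histogram, and we may fix its internal randomness. It then has at most $(N+1)^{\sqrt d}$ outputs. By (7), $(N+1)^{\sqrt d}2^{-d}\ge1/2$, which gives the first alternative. ∎

## D Proof for Lemma 1

We prove one statement that covers both directions of time.

**Lemma 3.** Let Assumptions 1 and 2 hold. Fix any $S\in\mathbb R^{n\times n}$, $U\in\mathbb R^{n\times d}$ and $h\in\mathbb R^n$. For $x\in[q]^m$, let

$$\Gamma_x=D_{x_m}SD_{x_{m-1}}\cdots SD_{x_1}U,$$

and let $Y\in\mathbb R^{q^m\times d}$ have rows $h^\top\Gamma_x$. Put

$$R=\frac{128m^2d^2n^2q^{3m+2}}{\sigma\delta},\qquad\rho=Rn\sqrt b,\qquad K(\delta)=m\sqrt n\,q^m\rho^m .$$

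With probability at least $1-\delta$, every $v\in\mathbb R^d$ satisfies

$$\sum_{w\in[q]^m}\|\operatorname{diag}(h)\Gamma_wv\|_1\le K(\delta)\|Yv\|_1 .$$

*Proof.* **Step 1: private letters.** Fix $w\in[q]^m$. Since $m(b+1)<q$, we can choose disjoint sets $\Sigma_1,\dots,\Sigma_m$ of $b$ letters each, and one further letter $c$, such that none of these letters occurs in $w$. We use $\theta_{a,s}=O(a|s)$, for $a\ne c$, as free coordinates. Thus $D_c=I-\sum_{a\ne c}D_a$.

**Step 2: rational test vectors.** Fix $\lambda>0$ and define

$$V=(Y^\top Y+\lambda^2I)^{-1}\,[\,Y^\top\ \ \lambda I\,].$$

This is the pseudoinverse of the matrix $\tilde Y$ obtained by stacking $Y$ on $\lambda I$. So $V\tilde Y=I$, and $\tilde YV$ is an orthogonal projection. In particular, each column $v=v(\theta)$ of $V$ satisfies $\|Yv\|_2\le1$.

Put $S_1=U$ and $S_j=S$ for $j\ge2$. For a column $v$, define

$$p_0=v,\qquad u_j=S_jp_{j-1},\qquad p_j=D_{w_j}u_j\qquad(1\le j\le m).$$

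The entries of $Y$ have degree at most $m$ in $\theta$. By Cramer's rule, every entry of $Yv,u_1,\dots,u_m$ is a ratio of polynomials of degree at most $2md$. The denominator $\det(Y^\top Y+\lambda^2I)$ is always positive.

Consider the event that

$$|\partial\phi/\partial\theta_{a,s}|\le R|\phi| \tag{8}$$

for every $w$, every column $v$, every such entry $\phi$, and every $a\in\bigcup_j\Sigma_j$ and $s\in[n]$. There are $q^m$ words, at most $2q^m$ columns, at most $2nq^m$ entries and at most $qn$ coordinates. By Lemma 5, each inequality fails with probability at most $32qm^2d^2/(\sigma R)$. The event therefore has probability at least $1-\delta$. We assume it holds, and fix $w$ and $v$.

**Step 3: differentiation.** Define matrices backwards, starting from $F_m=h^\top$. The matrix $F_{j-1}$ is obtained by stacking the $b+1$ blocks

$$F_jD_aS_j,\qquad a\in\Sigma_j\cup\{w_j\}.$$

Put $y_j=F_{j-1}p_{j-1}$ and $B_j=F_j\operatorname{diag}(u_j)$. The vector $y_j$ consists of distinct entries of $Yv$, indexed by words that begin with $w_{1:j-1}$. Hence $\|y_j\|_2\le1$.

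Let $a\in\Sigma_j$ and $s\in[n]$, and write $\partial=\partial/\partial\theta_{a,s}$. The matrix $F_j$ involves neither $a$ nor $c$, so $\partial F_j=0$. Among the blocks of $F_{j-1}$, only block $a$ has a nonzero derivative, namely $F_je_se_s^\top S_j$. The product rule gives

$$e_a\otimes B_je_s=\partial y_j-F_{j-1}\,\partial p_{j-1}. \tag{9}$$

By (8), $\|\partial y_j\|_2\le R$. For $j\ge2$, we have $\partial p_{j-1}=D_{w_{j-1}}\partial u_{j-1}$, since $w_{j-1}\notin\{a,c\}$. By (8), each entry of this vector is at most $R$ times the corresponding entry of $u_{j-1}$ in absolute value. Hence

$$F_{j-1}\partial p_{j-1}=B_{j-1}\alpha\qquad\text{for some }\alpha\in\mathbb R^n\text{ with }\|\alpha\|_\infty\le R .$$

**Step 4: counting singular values.** Collect the left sides of (9), over all $bn$ pairs $(a,s)$, as the columns of a matrix $W_j$. Apart from zero rows, $W_j$ is block diagonal with $b$ copies of $B_j$. Thus $s_{bk}(W_j)=s_k(B_j)$ for every $k\ge1$.

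For $j\ge2$, Step 3 gives $W_j=E_j-B_{j-1}X_j$. Bounding operator norms by Frobenius norms, $\|E_j\|\le R\sqrt{bn}\le\rho$ and $\|X_j\|\le Rn\sqrt b=\rho$. By Weyl's inequality,

$$s_k(B_j)\le\rho+\rho\,s_{bk}(B_{j-1}).$$

For $j=1$, equation (9) gives $W_1=E_1-F_0X_1$ with $\|E_1\|\le\rho$. The matrix $F_0$ has only $d$ columns, so $s_k(B_1)\le\rho$ whenever $bk>d$. This applies to $k=b^{m-1}$. Induction on $j$ now yields

$$s_{b^{m-j}}(B_j)\le\rho+\rho^2+\dots+\rho^j .$$

At $j=m$, the matrix $B_m$ is the row vector $h^\top\operatorname{diag}(u_m)$. Since $\Gamma_wv=D_{w_m}u_m$, we obtain

$$\|\operatorname{diag}(h)\Gamma_wv\|_2\le m\rho^m$$

for every word $w$ and every column $v$ of $V$.

**Step 5: all vectors.** Any $v\in\mathbb R^d$ equals $V\tilde Yv$. It is thus a combination of the columns of $V$ whose coefficients have $\ell_1$ norm $\|Yv\|_1+\lambda\|v\|_1$. So with probability at least $1-\delta$,

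$$\sum_w\|\operatorname{diag}(h)\Gamma_wv\|_1\le K(\delta)\big(\|Yv\|_1+\lambda\|v\|_1\big)\qquad\text{for all }v .$$

The constant does not depend on $\lambda$, and the displayed events shrink as $\lambda$ decreases. Their intersection over $\lambda=1,1/2,1/3,\dots$ therefore has probability at least $1-\delta$. ∎

*Proof of Lemma 1.* Take $K=K(\delta/3)\ge1$.

For (2), apply Lemma 3 with $S=T$, $h=\mathbf 1$, and a matrix $U$ whose columns span $\operatorname{range}(T)$. For $r=Uv$, we have $Yv=Ar$ and $M_wr=T\Gamma_wv$. Hence

$$\sum_{|w|=m}\|M_wr\|_1\le K\|Ar\|_1 .$$

By (1), this gives (2) for $t\ge m$. For $t<m$, (2) follows by summing the entries of $Ar$ over their last $m-t$ letters.

For (3), apply Lemma 3 with $S=T^\top$, a fixed nonnegative vector $h$, and a matrix $U$ whose columns span $\operatorname{range}(T^\top)$. Given $f$, write $T^\top f=Uv$. Then $M_y^\top f=\Gamma_wv$, where $w$ is the reversal of $y$. With absolute values of vectors taken entrywise, Lemma 3 gives

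$$\sum_{|y|=m}h^\top|M_y^\top f|\le K\sum_{|y|=m}|f^\top M_yh|. \tag{10}$$

Take $h=\mu$. For $t\ge m$, split each word as $x=x'y$ with $|y|=m$. The vectors $M_{x'}\mu$ are nonnegative and sum to $\mu$, so

$$\sum_{|x|=t}|f^\top M_x\mu|\le\sum_{|y|=m}\mu^\top|M_y^\top f|\le K\|C^\top f\|_1 .$$

For $t<m$, stationarity shows that $M_x\mu$ is the sum of the columns of $C$ whose words end in $x$. This gives (3) directly. ∎

## E Technical Lemmas

In the next two lemmas, Assumption 1 holds, $c$ is any fixed letter, and $\theta=(O(a|s))_{a\ne c,\ s\in[n]}$.

**Lemma 4 (Thin sets).** Suppose that a measurable set meets every line parallel to the $\theta_{a,s}$ axis in a set of length at most $\ell$. Then $\theta$ lies in it with probability at most $q\ell/\sigma$.

*Proof.* Condition on $\xi_{s'}$ for all $s'\ne s$. The vector $(\xi_s(a'))_{a'\ne c}$ has density $(q-1)!$ on $\{y\ge0:\sum_iy_i\le1\}$. The projection of this simplex along one axis has volume $1/(q-2)!$. In these coordinates, each section of the set has length at most $\ell/\sigma$. By Fubini's theorem, the probability is at most $(q-1)\ell/\sigma$. ∎

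**Lemma 5 (Logarithmic derivatives).** Let $\phi=\phi_1/\phi_2$, where $\phi_1,\phi_2$ are real polynomials in $\theta$ of degree at most $\Delta$, and $\phi_2$ has no real zero. For every coordinate and every $R>0$,

$$\Pr\big[\,|\partial\phi/\partial\theta_{a,s}|>R|\phi|\,\big]\le\frac{8q\Delta^2}{\sigma R}.$$

*Proof.* Restrict $\phi$ to a line parallel to the $\theta_{a,s}$ axis, with variable $y$. If $\phi_1$ vanishes identically on the line, the event does not occur there. Otherwise $\phi'(y)/\phi(y)=\sum_z\pm(y-z)^{-1}$, where $z$ runs over the at most $2\Delta$ complex roots of $\phi_1$ and $\phi_2$, with multiplicity. So $|\phi'|\le R|\phi|$ unless $y$ is within $2\Delta/R$ of the real part of a root. The exceptional set has length at most $8\Delta^2/R$, and Lemma 4 applies. ∎

**Lemma 6 (Window lengths).** Let $k$ be as in Theorem 2. If $q\ge3\log_2d+4$, then Assumption 2 holds with $m=O(m_*)$, and $k+1=\Omega(m_*)$. If $q=o(\log d)$, then $k=\omega(\log d)$.

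*Proof.* Put $\ell=\log_2d$ and $y=q/\ell$, and suppose first that $q\ge3\ell+4$. Let

$$g=\lfloor\ell\rfloor+1,\qquad b=\lfloor(q-1)/g\rfloor-1,\qquad m=\lfloor\log_bd\rfloor+1 .$$

Then $b\ge\max\{2,\ y/4-2\}$ and $m\le g$. Hence $b^m>d$ and $m(b+1)\le q-1$. Since $\ln b=\Omega(\ln y)$, we have $m=O(m_*)$.

Next put $j=k+1$, so that $\binom{j+q-1}{j}>\sqrt d$. If $j\ge\ell/100$, then $j=\Omega(m_*)$, because $m_*\le1+\ell$. Otherwise $j\le q$, and the binomial coefficient is at most $(2eq/j)^j$. Therefore

$$\tfrac12\ln d<j\ln(2ey)+j\ln(\ell/j)\le j\ln(2ey)+\tfrac14\ln d .$$

Together with $j\ge1$, this again gives $j=\Omega(m_*)$.

Finally, for every $q\ge2$ we have $\sqrt d<\binom{j+q}{q}\le(e(j+q)/q)^q$. Hence $j>q\,(d^{1/(2q)}/e-1)$, which is $\omega(\log d)$ when $q=o(\log d)$. ∎
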